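\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightsquigarrow}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\Large\bf A sharp $n^{3/4}$ threshold for the subsampled double bootstrap of rank estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: The subsampled double bootstrap (SDB) assesses an estimator based on $n$ observations by reweighting random subsets of size $b$, without rescaling the output. For independent data, its empirical process is consistent as soon as $b\to\infty$. We show that the maximum rank correlation estimator, which is root-$n$ asymptotically normal and can be bootstrapped, needs far larger subsets. We consider i.i.d.\ data in fixed dimension, under boundedness, smoothness and nondegeneracy conditions, and take $b\ge n^\gamma$ for some $\gamma>1/2$. The SDB is then consistent if and only if $b/n^{3/4}\to\infty$. At the threshold its limit is an increment of a Gaussian argmax process and has an atom at zero. Below the threshold, and in particular for $b=n^{0.6}$ and $b=n^{0.7}$, the coverage of its confidence intervals tends to zero. Without rescaling, the threshold cannot be lowered by any other nonnegative weights that are independent of the data and exceed their average by at most a logarithmic factor.

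\medskip
\noindent Keywords: Bag of little bootstraps, Lower bound, Maximum rank correlation, Subset size

\section{Introduction}

On a massive dataset, recomputing an estimator hundreds of times, as the bootstrap of \citet{efron} requires, may be out of reach. The bag of little bootstraps (BLB) of \citet{kleiner} lowers the cost by drawing resamples of nominal size $n$ from a random subset of only $b$ observations. \citet{svs} proposed the subsampled double bootstrap (SDB), which draws one resample from each of many subsets and pools the results. Both methods are automatic: the difference between the resample estimate and the subset estimate serves directly as a copy of the estimation error, so the rate of convergence is never used.

The saving depends on how small $b$ can be. Theorem 3.1 of \citet{svs} shows that, for i.i.d.\ data and a suitably measurable Donsker class, the SDB empirical process is consistent whenever $b\to\infty$. Their i.i.d.\ experiments use $b=n^{0.6}$, $n^{0.7}$ and $n^{0.8}$, and they leave the choice of $b$ open. \citet{kleiner} suggest $n^{0.7}$ as a default. Later work treats $b$ as a tuning parameter. \citet{ma} optimize it under a time budget, starting from expansions for the sample mean, and \citet{musambi} propose a stability criterion for nonsmooth statistics.

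In this article we prove a lower bound on $b$ for a standard estimator, the maximum rank correlation estimator of \citet{han}. For a binary response it is the linear score with the largest empirical area under the ROC curve. It is a natural candidate for the SDB, because it is expensive to compute and its asymptotic variance involves unknown conditional densities. It is root-$n$ asymptotically normal \citep{sherman}, and the ordinary bootstrap is consistent for it \citep{subbotin}.

Under the regularity conditions of Section \ref{sec:theory}, and for $b\ge n^\gamma$ with some $\gamma>1/2$, we find three regimes. The SDB is consistent if $b/n^{3/4}\to\infty$. It has an explicit non-Gaussian limit if $b/n^{3/4}$ tends to a positive constant. It collapses to a point mass if $b/n^{3/4}\to0$. We then allow arbitrary nonnegative weights that are independent of the data and at most logarithmically larger than their average, and show that no automatic method of this kind is consistent when $b=O(n^{3/4})$. Within this class, the SDB therefore works with the smallest possible subsets.

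The closest earlier results are upper bounds on the error of the linear approximation to rank estimators. \citet{subbotin} bounds the error of the normal and bootstrap approximations by a quantity close to $n^{-1/6}$, which corresponds to a remainder of about $n^{-2/3}$. \citet{fan} give Bahadur-type bounds in increasing dimension. That a resampling perturbation should dominate such a remainder is familiar from the jackknife theory of \citet{shaowu}. This suggests that $b^{-2/3}\ll n^{-1/2}$ is sufficient, but it says nothing about smaller subsets. For the lower bound we must show that the estimator does \emph{not} move at the scale $n^{-1/2}$, which can be polynomially finer than the remainder. Our main tool is an isolation inequality for the maximizer of the discrete criterion at such scales. Its proof adapts two ideas from probability: comparing a random field with a partly resampled copy \citep{chat14}, and perturbing all observations by an amount that is invisible in total variation \citep{chat19}.

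Section \ref{sec:method} describes the estimator and the resampling methods. Section \ref{sec:theory} gives the three regimes of the SDB, and Section \ref{sec:lower} gives the lower bound for general weights. A discussion follows in Section \ref{sec:disc}, and the proofs are in the Appendix.

\section{SDB for rank estimators}\label{sec:method}

Let $X_i=(Y_i,U_i,V_i)$, $i=1,\dots,n$, be i.i.d.\ copies of $X=(Y,U,V)$. Here $Y$ is a response in a Euclidean space, and $U\in\R$ and $V\in\R^d$ are covariates, with $d$ fixed. We write $X'$ for an independent copy of $X$. Fix a Borel function $a$ with $a(y,y')=-a(y',y)$ and $|a|\le1$, and put
\[
h_\theta(x,x')=a(y,y')\sgn\{u-u'+\theta^\top(v-v')\},\qquad \Gamma(\theta)=\E h_\theta(X,X').
\]
The rank estimator $\hat\theta_n$ maximizes $\sum_{i,j\le n}h_\theta(X_i,X_j)$ over a compact set $\Theta\subset\R^d$. The choice $a(y,y')=\sgn(y-y')$ gives the maximum rank correlation estimator, written in terms of Kendall's tau.

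Draw $X_1^*,\dots,X_b^*$ from the data without replacement. A \emph{weight vector} is a $w\in[0,\infty)^b$ with $\sum_iw_i=b$. Let $\hat\theta(w)$ maximize
\[
\Gamma_w(\theta)=\frac1{b^2}\sum_{i,j\le b}w_iw_jh_\theta(X_i^*,X_j^*)
\]
over $\Theta$. Ties may be broken by any measurable rule based on the subset and on $w$. The subset estimate is $\hat\theta(\one)$, where $\one=(1,\dots,1)$, and the root is
\begin{equation}\label{eq:root}
T_n=\sqrt n\{\hat\theta(w)-\hat\theta(\one)\}.
\end{equation}
The SDB takes $w=(b/n)W$ with $W\sim\text{Multinomial}_b(n,1/b,\dots,1/b)$. It estimates the law of $\sqrt n(\hat\theta_n-\theta_0)$, where $\theta_0$ maximizes $\Gamma$, by the conditional law $\Lc_n$ of $T_n$ given the data. In practice $\Lc_n$ is approximated by repeated draws of the subset and the weights. The factor $\sqrt n$ cancels when a confidence interval is formed.

\subsection{Comparison with other reweighting schemes}

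By a \emph{reweighting scheme} we mean the same procedure with any random weight vector satisfying the following condition.
\begin{itemize}
\item[(W)] The vector $w$ is independent of the data and the subset, and $\max_iw_i=O_P(\log b)$.
\end{itemize}
The law of $w$ may depend arbitrarily on $n$ and $b$, and even on the law of $X$. Examples are multinomial weights with any resample size of at least $b$, Dirichlet weights as in \citet{barrientos}, and jackknife weights that delete up to half of the subset. A scheme is \emph{consistent} if $\Lc_n$ converges weakly, in probability, to the limit law of $\sqrt n(\hat\theta_n-\theta_0)$.

The BLB has the same weights as the SDB. It computes a measure of precision from the conditional law of $T_n$ given the subset, and averages this measure over subsets.

\section{Theory for the SDB}\label{sec:theory}

Throughout, $b=b_n$ satisfies
\begin{equation}\label{eq:range}
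n^\gamma\le b\le n\quad\text{for some fixed }\gamma>1/2 .
\end{equation}
Put $\tau_\theta(x)=\E h_\theta(x,X')$. We make the following assumptions.
\begin{itemize}
\item[(A1)] $V$ is bounded. The function $\Gamma$ has a unique maximizer $\theta_0$ on $\Theta$, which is an interior point.
\item[(A2)] Given $(Y,V)=(y,v)$, the index $U+\theta_0^\top V$ has a twice continuously differentiable density $f(\cdot\mid y,v)$. The functions $f,f',f''$ are uniformly bounded, and $\E\int (f'^2/f)(u\mid Y,V)\,du<\infty$.
\item[(A3)] With $\psi=2\nabla_\theta\tau_\theta|_{\theta=\theta_0}$, the matrices $H=-\nabla^2\Gamma(\theta_0)$ and $\Sigma=\Var\psi(X)$ are positive definite.
\end{itemize}
The derivatives in (A3) exist by (A1) and (A2). As in \citet{sherman},
\begin{equation}\label{eq:clt}
\sqrt n(\hat\theta_n-\theta_0)\weak N(0,\Lambda),\qquad \Lambda=H^{-1}\Sigma H^{-1};
\end{equation}
this also follows from the arguments in the Appendix.

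To describe the limit at the threshold, define a finite measure $\nu$ with bounded support, and a function $\omega$, by
\[
\nu(A)=8\,\E\Big[a(Y,Y')^2\,1\{V-V'\in A\}\int f(u\mid Y,V)f(u\mid Y',V')\,du\Big],
\]
\[
\omega(t)=\int|t^\top v|\,\nu(dv).
\]
We shall see that $\omega$ is a norm on $\R^d$. Let $B$ be the continuous centered Gaussian process with $B(0)=0$ and $\Var\{B(t)-B(t')\}=\omega(t-t')$, and set
\[
M(x)=\argmax_{t\in\R^d}\big\{B(t)-\tfrac12(t-x)^\top H(t-x)\big\}.
\]
For each $x$ the maximizer is almost surely unique \citep[Lemma 2.6]{kimpollard}. For $d=1$, $M$ is a rescaled version of the process studied by \citet{groeneboom}.

\begin{theorem}\label{th:sdb}
Assume (A1)--(A3) and \eqref{eq:range}, and put $\lambda_n=b^{2/3}n^{-1/2}$. The SDB law $\Lc_n$ has the following weak limits in probability.
\begin{itemize}
\item[(a)] If $\lambda_n\to\infty$, the limit is $N(0,\Lambda)$.
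\item[(b)] If $\lambda_n\to\lambda\in(0,\infty)$, the limit is the law of
\[
T^{(\lambda)}=\lambda^{-1}\{M(\lambda N)-M(0)\},
\]
where $N\sim N(0,\Lambda)$ is independent of $B$. Moreover, $P(T^{(\lambda)}=0)>0$ and $\E|T^{(\lambda)}|^2>\tr\Lambda$.
\item[(c)] If $\lambda_n\to0$, the limit is the point mass at zero.
\end{itemize}
In particular, the SDB is consistent if and only if $b/n^{3/4}\to\infty$. Parts (a) and (c) also hold for the conditional law given the subset, which is used by the BLB.
\end{theorem}

The proof is in Section \ref{sec:pf1}. The mechanism is as follows. Near its maximum, the subset criterion is a parabola plus a rough term whose increments over a distance $s$ have size $\sqrt s/b$. The two balance at $s=b^{-2/3}$, and at shorter distances the maximum is a sharp peak. Resampling shifts the parabola by about $n^{-1/2}$ but hardly changes the rough term. If the shift is much smaller than $b^{-2/3}$, the maximizer stays at the peak.

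\begin{remark}
In case (c), Markov's inequality shows that the empirical law of any number of SDB roots also converges to the point mass at zero. An interval for a coordinate of $\theta_0$, formed around $\hat\theta_n$ from quantiles of that law at fixed levels in $(0,1)$, thus lies within $o_P(n^{-1/2})$ of the estimate. By \eqref{eq:clt} its coverage tends to zero, whatever the time budget. This applies to $b=n^{0.6}$ and $b=n^{0.7}$, whereas $b=n^{0.8}$ is consistent.
\end{remark}

\begin{remark}
The assumptions hold in ordinary regression models. Let $U$ be standard normal and independent of a bounded $V$ with nonsingular covariance, and let $\theta_0$ be interior to $\Theta$. Let $Y$ follow a logistic model, or a linear model with normal errors, with index $I=U+\theta_0^\top V$. Take $a(y,y')=\sgn(y-y')$. Bayes' formula gives (A2). The mean of $a(Y,Y')$ given the covariates has the sign of $I-I'$, and has positive slope in $I$ at $I=I'$. Hence $\Gamma(\theta_0)-\Gamma(\theta)\ge c|\theta-\theta_0|^2$ on $\Theta$. Finally, with $s=u+\theta_0^\top v$ and $f_I$ the density of $I$,
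\[
\psi(x)=4f_I(s)\,\E[a(y,Y)\mid I=s]\,(v-\E[V\mid I=s]),
\]
which has nonsingular covariance.
\end{remark}

\begin{remark}
\citet{svs} and \citet{kleiner} pass from the empirical process to estimators by assuming Hadamard differentiability at the true law. We do not claim this property for rank estimators. It would not settle the question in any case, since the expansion is needed around the subset. For example, let $\phi(x)=\sgn(x)\exp(-\lfloor\log^2|x|\rfloor^{1/2})$ for $0<|x|<1$, and $\phi(x)=x$ otherwise. Then $\phi'(0)=1$, but for fixed $K$ the function $\phi$ is a step function with $O(\log b)$ jumps on $K^{-1}\le\sqrt b|x|\le K$. For $\phi$ applied to the mean of standard normal data, the SDB root is therefore zero with probability tending to one whenever $b\to\infty$ and $b\log^2b=o(n)$.
\end{remark}

\section{Theory for general reweighting schemes}\label{sec:lower}

One might try to prevent the collapse by using more variable weights. The next result shows that no choice satisfying (W) produces movements of the right size.

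\begin{theorem}\label{th:lower}
Assume (A1)--(A3), \eqref{eq:range} and (W). Suppose that, along a subsequence, the unconditional law of $T_n$ converges weakly to a probability measure $\Lc$ on $\R^d$.
\begin{itemize}
\item[(a)] If $b=o(n^{3/4})$ along this subsequence, then $\Lc(\{0\})=1$.
\item[(b)] If $b=O(n^{3/4})$ along this subsequence, then $\Lc(\{0\})>0$.
\end{itemize}
Consequently, a consistent reweighting scheme exists if and only if $b/n^{3/4}\to\infty$, and in that case the SDB is one.
\end{theorem}

The proof is in Section \ref{sec:pf2}. The bound holds at every fixed distribution satisfying (A1)--(A3), and it applies even to weights designed with knowledge of that distribution.

\section{Discussion}\label{sec:disc}

For rank estimators, the subset size decides whether the SDB is valid at all. The threshold $n^{3/4}$ is the price of using the root \eqref{eq:root} without rescaling. A user who knows the rate can avoid it: Theorem \ref{th:sdb}(a), applied with $n=b$, shows that an ordinary bootstrap of the subset, normalized by $\sqrt b$, is consistent.

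Our lower bound does not cover subsets or weights chosen by looking at the data, or smoothed versions of the criterion. We have also not treated subset sizes below the range \eqref{eq:range}. Finally, the results are asymptotic. For $b=n^{0.7}$ we have $\lambda_n=n^{-1/30}$, which tends to zero slowly, so we expect the law in Theorem \ref{th:sdb}(b) to be the more useful description at realistic sample sizes. We have not examined this numerically.

\section{Appendix: Proofs of theoretical results}

\subsection{Reduction to fixed weights}

Replacing $U$ by $U+\theta_0^\top V$ and translating $\Theta$, we assume $\theta_0=0$. Unconditionally the subset is an i.i.d.\ sample, and we denote it by $X_1,\dots,X_b$. Positive constants $c,C$ may change from line to line. All processes below are jointly Borel in the parameter and the observations. On completed probability spaces their suprema are therefore measurable, and points can be selected measurably.

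With $F$ the distribution function of $f$,
\[
\tau_\theta(x)=\E\big[a(y,Y')\{2F(u+\theta^\top(v-V')\mid Y',V')-1\}\big].
\]
Thus $\tau$ has bounded derivatives of orders one to three in $(\theta,u)$. Also $\E\psi(X)=0$ and $\E|t^\top\psi(X)|^2\le C|t|\,\omega(t)$, so $\omega$ is a norm by (A3).

For a weight vector $w$ put $e_i=w_i-1$ and
\[
r=b^{-2/3},\quad \sigma^2=\frac1b\sum_ie_i^2,\quad \alpha=\frac{\sigma}{\sqrt b},\quad \mu=\frac\alpha r,\quad \zeta=\frac1b\sum_ie_i\psi(X_i).
\]
Write $\Delta=\hat\theta(w)-\hat\theta(\one)$, so that $T_n=\Delta/(\lambda_nr)$. Given $w$, the vector $\zeta$ is centered with covariance $\alpha^2\Sigma$. Call a deterministic sequence of weight vectors \emph{admissible} if $\max_iw_i=O(\log b)$. Both theorems follow from the next two results, which are proved in Sections \ref{sec:pfprop} and \ref{sec:pflimit}.

\begin{proposition}\label{pr:fixed}
For admissible weights, $\Delta=O_P(r+\alpha)$, and the following hold.
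\begin{itemize}
\item[(i)] If $\mu\to\infty$, then $\Delta=H^{-1}\zeta+o_P(\alpha)$.
\item[(ii)] If $\mu=O(1)$ and $H^{-1}\zeta/r\weak\xi$, then $\Delta/r\weak M(\xi)-M(0)$, with $\xi$ independent of $B$.
\item[(iii)] Let $b^{-1/3+\kappa}\le s_n\le1$ for some $\kappa>0$, and let $s_n\le s_n'=O(1)$. If $\mu^2s_n'/s_n\to0$, then $P(s_n\le|\Delta|/r\le s_n')\to0$.
\end{itemize}
\end{proposition}

\begin{lemma}\label{le:limit}
For every $x$, $M(x)-x$ has the law of $M(0)$, and $\E|M(0)|^2<\infty$. In particular, $\E\{M(x)-M(0)\}=x$. For every $K<\infty$, $\inf_{|x|\le K}P\{M(x)=M(0)\}>0$.
\end{lemma}

We apply the proposition to random weights by conditioning on $w$. This is legitimate because a limit that holds along every deterministic sequence $w\in\mathcal W_n$ holds uniformly over the sets $\mathcal W_n$. Note also that \eqref{eq:range} gives $\lambda_n\ge b^{-1/3+2\kappa}$ for some $\kappa>0$. When $\lambda_n\to0$, any fixed multiple of $\lambda_n$ is thus an allowed choice of $s_n$.

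\subsection{Proof of Theorem \ref{th:sdb}}\label{sec:pf1}

For SDB weights $\E e^{w_i}\le e^{e-1}$, so (W) holds. The variable $n\sigma^2$ is Pearson's statistic, with mean $b-1$ and variance at most $2b$. Hence $\mu/\lambda_n=\sqrt n\,\alpha\to1$ in probability. Since $\E e_i^4\le C(b/n)^2$, we also have $\max_ie_i^2/\sum_ie_i^2=o_P(1)$.

\emph{Proof of (a).} By (i), $T_n=H^{-1}\sqrt n\zeta+o_P(1)$. Given the subset, $\sqrt n\zeta$ is a normalized sum of $n$ bounded, centered, i.i.d.\ vectors whose covariance tends to $\Sigma$ in probability. The central limit theorem gives the claim conditionally on the subset. Averaging over subsets gives it for $\Lc_n$.

\emph{Proof of (b).} Lindeberg's theorem, applied given $w$, yields $H^{-1}\zeta/r\weak\lambda N$. By (ii), $T_n\weak T^{(\lambda)}$ unconditionally. For bounded continuous $g$, the integral $\int g\,d\Lc_n$ is a $U$-statistic of order $b$ in the $n$ observations. Its variance is at most $\|g\|_\infty^2b/n\to0$, so $\Lc_n$ has the same limit. By Lemma \ref{le:limit}, $T^{(\lambda)}$ has an atom at zero and $\E[T^{(\lambda)}\mid N]=N$. Therefore $\E|T^{(\lambda)}|^2=\tr\Lambda+\E|T^{(\lambda)}-N|^2>\tr\Lambda$.

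\emph{Proof of (c).} Fix $\eta,K>0$ and apply (iii) with $s_n=\eta\lambda_n$ and $s_n'=K$. Since $\Delta/r=O_P(1)$ and $K$ is arbitrary, $P(|T_n|\ge\eta)\to0$. Markov's inequality gives both conditional statements.

If $\lambda_n\not\to\infty$, then (b) or (c) applies along a subsequence, so the SDB is inconsistent. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:pf2}

We first show that, for admissible weights,
\begin{equation}\label{eq:moves}
\liminf\mu>0\quad\text{implies that $\Delta/\alpha$ does not tend to zero in probability.}
\end{equation}
Pass to a subsequence with $\mu\to\mu_\infty\in(0,\infty]$ and $\zeta/\alpha\weak\zeta_\infty$. As $\psi$ is bounded, $\zeta/\alpha$ has bounded fourth moments, so $\Var\zeta_\infty=\Sigma$. If $\mu_\infty=\infty$, then $\Delta/\alpha\weak H^{-1}\zeta_\infty$ by (i). Otherwise (ii) gives $\Delta/r\weak M(\xi)-M(0)$ with $\xi=\mu_\infty H^{-1}\zeta_\infty$, and this limit has conditional mean $\xi$ given $\xi$. Neither limit vanishes almost surely, which proves \eqref{eq:moves}.

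Now work along the subsequence in the theorem, where $T_n=O_P(1)$. We claim that
\begin{equation}\label{eq:small}
P(\mu\ge k_n)\to0\quad\text{whenever }\liminf k_n>0\text{ and }k_n/\lambda_n\to\infty .
\end{equation}
Otherwise, along a further subsequence and for some $C$, the set of weights with $\mu\ge k_n$ and $\max_iw_i\le C\log b$ has probability bounded away from zero. On this set $|\Delta|/\alpha\le\lambda_n|T_n|/k_n=o_P(1)$. We can thus choose deterministic weights in it with $\E[\min(1,|\Delta|/\alpha)\mid w]\to0$, contradicting \eqref{eq:moves}.

\emph{Proof of (a).} Here $\lambda_n\to0$, so \eqref{eq:small} gives $\mu=o_P(1)$. Part (iii), with $s_n=\eta\lambda_n$ and $s_n'=K\lambda_n$, gives $P(\eta\le|T_n|\le K)\to0$ for all $0<\eta<K$. Hence $\Lc(\{0\})=1$.

\emph{Proof of (b).} By (a) we may assume $\lambda_n\to\lambda\in(0,\infty)$. Then \eqref{eq:small} gives $\mu=O_P(1)$. Choose $C$ such that $\mathcal W_n=\{w:\mu\le C,\ \max_iw_i\le C\log b\}$ has probability at least $1/2$ for large $n$. Along any deterministic sequence in $\mathcal W_n$, every weak limit point $\xi$ of $H^{-1}\zeta/r$ has $\E|\xi|^2\le C^2\tr\Lambda$. By Chebyshev's inequality and Lemma \ref{le:limit}, $P\{M(\xi)=M(0)\}\ge p$ for a constant $p>0$ that does not depend on the sequence. Part (ii) now gives
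\[
\liminf_n\inf_{w\in\mathcal W_n}P(|T_n|<\eta\mid w)\ge p\quad\text{for every }\eta>0 .
\]
Hence $\Lc(\{0\})\ge p/2$.

Consistency implies $T_n\weak N(0,\Lambda)$ unconditionally. The last assertion thus follows from (b) and Theorem \ref{th:sdb}(a). \qed

\subsection{Proof of Proposition \ref{pr:fixed}}\label{sec:pfprop}

Put $R=b^{-2/5}$ and $\rho=b^{-3/5}$, so that $r\ll\rho\ll b^{-1/2}\ll R$. After recording some standard bounds, we show that the weights essentially add a linear function to the criterion. We then separate the location of the parabola from the rough term, which gives (i) and (ii). The isolation inequality and (iii) come last.

\medskip\noindent\emph{Step 1: Standard bounds.}
For independent $\xi_1,\dots,\xi_b$ and a kernel $k=k(\xi_i,\xi_j)$, let
\[
\pi_{ij}k=k-\E[k\mid\xi_i]-\E[k\mid\xi_j]+\E k
\]
be its degenerate part. Throughout this step $q\ge2$.

First, let the $\xi_i$ take values in the sample space, not necessarily with a common law, and let $(\xi_i')$ be an independent copy of $(\xi_i)$. The class $\{h_\theta-h_{\theta_1}:|\theta-\theta_1|\le s\}$ has the envelope
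\[
F_s(x,x')=2\cdot1\{|u-u'+\theta_1^\top(v-v')|\le Cs\}.
\]
For symmetric constants $c_{ij}$,
\begin{equation}\label{eq:max}
\Big\|\sup_{|\theta-\theta_1|\le s}\Big|\sum_{i\ne j}c_{ij}\pi_{ij}(h_\theta-h_{\theta_1})\Big|\Big\|_q\le C_q\Big\|\Big(\sum_{i\ne j}c_{ij}^2F_s^2(\xi_i,\xi_j')\Big)^{1/2}\Big\|_q .
\end{equation}
This is a weighted form of an inequality of \citet{nolan}. To obtain it, decouple \citep[Theorem 3.1.1]{dlpg} and symmetrize in each argument. Given $(\xi_i,\xi_i')$, the result is a Rademacher chaos of order two. Its increments are subexponential with respect to the $L^2$ distance of the measure $\sum c_{ij}^2\delta_{(\xi_i,\xi_j')}$. The class is VC-subgraph with index depending only on $d$, so its covering number at radius $\eta\|F_s\|$ is at most $(C/\eta)^C$ \citep[Theorem 2.6.7]{vdvw}. Chaining \citep[Theorem 2.2.4]{vdvw} gives \eqref{eq:max}. To bound its right side we use the fact that a sum of independent indicators with mean at most $m$, where $m\ge1$, has $L^q$ norm at most $C_qm$.

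Second, let $\gamma_{ij}(\xi_i,\xi_j)$ be degenerate kernels with $|\gamma_{ij}|\le\beta$ and $\sum_{i<j}\E[\gamma_{ij}^2\mid\xi_j]\le v$ for each $j$. Then, for every index set $J$,
\begin{equation}\label{eq:mom}
\Big\|\sum_{j\in J}\sum_{i<j}\gamma_{ij}\Big\|_q\le C_q|J|^{1/2}(\sqrt v+\beta).
\end{equation}
Indeed, the inner sums are martingale differences. Bernstein's inequality, given $\xi_j$, bounds their $L^q$ norms by $C_q(\sqrt v+\beta)$, and Burkholder's inequality applies.

Third, let the $\xi_i$ be i.i.d. Consider functions $g_z$ and symmetric kernels $k_z$ that are $b^C$-Lipschitz in a parameter $z$ ranging over a bounded Euclidean set. Suppose that $|g_z|\le1$, $|k_z|\le C/\rho$ and $\E[|k_z(\xi_1,\xi_2)|\mid\xi_1]\le C$. Then, for every $\kappa>0$,
\begin{align}
\E\sup_z\Big|\sum_ic_i\{g_z(\xi_i)-\E g_z(\xi_i)\}\Big|&\le C\Big(\log b\sum_ic_i^2\Big)^{1/2},\label{eq:net1}\\
\E\sup_z\Big|b^{-2}\sum_{i\ne j}\pi_{ij}k_z\Big|&\le C_\kappa b^{-1+\kappa}\rho^{-1/2}=C_\kappa b^{-7/10+\kappa}.\label{eq:net2}
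\end{align}
Both follow by taking a net of polynomial size. On the net, use Hoeffding's inequality for \eqref{eq:net1}, and \eqref{eq:mom} with large $q$ for \eqref{eq:net2}. For small $\kappa$ the last bound is $o(r)$.

\medskip\noindent\emph{Step 2: The effect of the weights.}
We show that $\hat\theta(w)=o_P(R)$ and that, for every $\kappa>0$, the difference $D=\Gamma_w-\Gamma_\one$ satisfies
\begin{equation}\label{eq:tilt}
\sup_{|\theta|,|\theta'|\le R}\frac{|D(\theta)-D(\theta')-\zeta^\top(\theta-\theta')|}{(|\theta-\theta'|+1/b)^{1/2}}=O_P(\sigma b^{-1+\kappa}).
\end{equation}
Since $h_\theta(x,x)=0$, the Hoeffding decomposition reads
\begin{multline}\label{eq:hoeff}
\Gamma_w(\theta)-\Gamma(\theta)=\frac2b\sum_iw_i\{\tau_\theta(X_i)-\Gamma(\theta)\}\\
+\frac1{b^2}\sum_iw_i^2\{\Gamma(\theta)-2\tau_\theta(X_i)\}+\frac1{b^2}\sum_{i\ne j}w_iw_j\pi_{ij}h_\theta .
\end{multline}
We have $\sum w_i^2\le Cb\log b$. On a ball containing $\Theta$, the gradient of the first term is uniformly $O_P(b^{-1/2}\log b)$ by \eqref{eq:net1}. The other two terms oscillate by $O_P(b^{-1}\log b)$, the last by \eqref{eq:max}. As $\Gamma(\theta)-\Gamma(0)\le-c|\theta|^2$ on $\Theta$, we get $\hat\theta(w)=O_P(b^{-1/2}\log b)=o_P(R)$.

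Now subtract from \eqref{eq:hoeff} its version for $w=\one$. The first difference has gradient $\zeta$ at zero, and by \eqref{eq:net1} its Hessian is uniformly $O_P(\alpha\sqrt{\log b})$. It contributes $O_P(\alpha R^{3/2}\sqrt{\log b})=O_P(\sigma/b)$ to \eqref{eq:tilt}. The second difference is Lipschitz with constant $Cb^{-2}\sum|w_i^2-1|\le C\sigma b^{-1}\log b$.

The third difference has coefficients $c_{ij}=e_iw_j+e_j$, so $c_{ij}^2\le C(e_i^2+e_j^2)\log^2b$. Given either argument, $F_s$ is nonzero with probability at most $Cs$. By \eqref{eq:max} and Minkowski's inequality, the oscillation of this difference on a ball of radius $s\ge1/b$ has $L^q$ norm at most $C_q\sigma b^{-1}\sqrt s\log b$. Apply this to all dyadic radii between $1/b$ and $1$, and to all centers in a grid of mesh $1/b$. There are polynomially many such balls, so a large $q$ gives \eqref{eq:tilt}.

\medskip\noindent\emph{Step 3: Jittering the sample.}
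Let $X_i^0=(Y_i,U_i^0,V_i)$ be i.i.d.\ copies of $X$. Independently, let $\eps_i$ be i.i.d.\ with the symmetric triangular density on $[-1,1]$. From now on take
\[
X_i=(Y_i,U_i^0+\rho\eps_i,V_i).
\]
We have $\int\{\sqrt{f(u-x)}-\sqrt{f(u)}\}^2du\le(x^2/4)\int f'^2/f$. By (A2) and convexity, the squared Hellinger distance between the laws of $X_i$ and $X$ is $O(\rho^2)$. Since $b\rho^2\to0$, the total variation distance between the laws of the two samples tends to zero. It thus suffices to prove the proposition for the jittered sample, and the conclusions of Step 2 remain valid for it.

Let $\Gc$ be the $\sigma$-field generated by the $X_i^0$. Let $g_{ij}(\theta)$ be the degenerate part of $h_\theta(X_i,X_j)$ as a function of $(\eps_i,\eps_j)$, given $\Gc$. Define
\[
G=b^{-2}\sum_{i\ne j}g_{ij},\qquad S=\Gamma_\one-G,\qquad A(\theta)=\frac2b\sum_i\tau_\theta(X_i^0)-\Gamma(\theta).
\]
Let $\tilde\theta$ maximize $A$ on $\{|\theta|\le R\}$. This point is $\Gc$-measurable. Write $V_{ij}=V_i-V_j$, $a_{ij}=a(Y_i,Y_j)$ and $d_{ij}(\theta)=U_i^0-U_j^0+\theta^\top V_{ij}$, and let $p_\rho$ be the density of $\rho(\eps_1-\eps_2)$. We claim that there are events in $\Gc$, with probability tending to one, on which the following hold with deterministic $o(\cdot)$ terms.
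\begin{itemize}
\item[(G1)] $|\tilde\theta|\le R/2$, $\nabla A(\tilde\theta)=0$, and $\nabla^2A(\theta)=-H+o(1)$ uniformly in $|\theta|\le R$.
\item[(G2)] $\E[\sup_{|\theta|\le R}|\nabla S(\theta)-\nabla A(\theta)|\mid\Gc]=o(r)$.
\item[(G3)] For all $|\theta|\le R$, every interval of length $\rho$ contains at most $Cb\rho$ of the numbers $U_i^0+\theta^\top V_i$.
\item[(G4)] $8b^{-2}\sum_{i\ne j}a_{ij}^2|t^\top V_{ij}|\,p_\rho(d_{ij}(\theta))=\omega(t)+o(1)$ uniformly in $|\theta|\le R$ and $|t|=1$.
\end{itemize}

Property (G1) follows from \eqref{eq:net1} and $\nabla A(0)=b^{-1}\sum\psi(X_i^0)=O_P(b^{-1/2})$. The same facts give $\sqrt b\,\tilde\theta\weak N(0,\Lambda)$.

For (G2), put $O_i=(X_i^0,\eps_i)$. Then $S=b^{-2}\sum_{i\ne j}k_\theta(O_i,O_j)$ with
\[
k_\theta=\E[h_\theta\mid\Gc,\eps_i]+\E[h_\theta\mid\Gc,\eps_j]-\E[h_\theta\mid\Gc].
\]
Each term is integrated over at least one jitter. Hence $\nabla k_\theta$ exists, is $C\rho^{-2}$-Lipschitz, and is bounded by $C\rho^{-1}1\{|d_{ij}(\theta)|\le2\rho\}$. By \eqref{eq:net2}, the degenerate part of $\nabla S$ with respect to the $O_i$ has expected supremum $o(r)$. The first projection is
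\[
\E[\nabla k_\theta\mid O_i]=\E[\nabla\tau_\theta(Y_i,U_i^0+\rho\eps_i-\rho\eps_j,V_i)\mid O_i]=\nabla\tau_\theta(X_i^0)+\beta_\theta(O_i).
\]
Taylor's formula and $\E\eps_i=0$ give $|\beta_\theta|\le C\rho$ and $|\E\beta_\theta|\le C\rho^2$. Using \eqref{eq:net1}, and allowing $C/b$ for the missing diagonal, we obtain
\[
\E\sup_{|\theta|\le R}|\nabla S-\nabla A|\le C\big(b^{-1}+\rho^2+\rho\sqrt{b^{-1}\log b}\big)+o(r)=o(r).
\]
Markov's inequality gives (G2).

For (G3), take a $\rho$-net of values of $\theta$. For each net point and each $i$, the number of $j\ne i$ with $|d_{ij}(\theta)|\le C\rho$ is, given $X_i^0$, binomial with mean $O(b\rho)$. Since $b\rho=b^{2/5}$, Chernoff's inequality and a union bound apply.

For (G4), the left side is uniformly within $o_P(1)$ of its mean by \eqref{eq:net1} and \eqref{eq:net2}. That mean is $\omega(t)+O(R)$, because the conditional density of $U_1^0-U_2^0$ given $(Y_1,V_1,Y_2,V_2)$ is uniformly Lipschitz.

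\medskip\noindent\emph{Step 4: The rough term.}
In this step we condition on any sequence of realizations of $\Gc$ satisfying (G1)--(G4). For $|\theta_1|\le R$ and any $x$, we have $\sum_jP\{F_s(x,X_j)\ne0\}\le Cbs$ by (G3). Indeed, for $s\le\rho$ at most $Cb\rho$ terms are nonzero and each is at most $Cs/\rho$, while for $s>\rho$ at most $Cbs$ terms are nonzero. So \eqref{eq:max} gives, for $|c_{ij}|\le2$ and $s\ge1/b$,
\begin{equation}\label{eq:cmax}
\Big\|\sup_{|\theta-\theta_1|\le s}\Big|b^{-2}\sum_{i\ne j}c_{ij}\{g_{ij}(\theta)-g_{ij}(\theta_1)\}\Big|\Big\|_q\le C_q\frac{\sqrt s}b=C_qr^2\sqrt{s/r}.
\end{equation}
Summing over the dyadic shells $s=2^kr$ yields
\begin{equation}\label{eq:growth}
\sup_{|x|\le2R}\frac{|G(\tilde\theta+x)-G(\tilde\theta)|}{r^2+r|x|}=O_P(1).
\end{equation}

Fix $K$, on which constants may now depend. We show that
\begin{equation}\label{eq:fclt}
B_b(t):=r^{-2}\{G(\tilde\theta+rt)-G(\tilde\theta)\}\weak B(t)\quad\text{in }\ell^\infty(\{|t|\le K\}).
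\end{equation}
Relabel the observations in increasing order of $U_i^0+\tilde\theta^\top V_i$. For large $b$, $g_{ij}(\tilde\theta+rt)$ vanishes for all $|t|\le K$ unless $|d_{ij}(\tilde\theta)|\le3\rho$. By (G3), only pairs with $|i-j|\le m:=\lceil Cb\rho\rceil$ contribute.

Take $t,t'$ in the ball, and put $u=|t-t'|$, $\theta=\tilde\theta+rt$, $\theta'=\tilde\theta+rt'$ and $\gamma_{ij}=g_{ij}(\theta)-g_{ij}(\theta')$. Since $r^3b^2=1$,
\[
B_b(t)-B_b(t')=2r\sum_{i<j}\gamma_{ij},
\]
and the summands are orthogonal. Directly from the definition of $h$,
\[
\E(h_\theta-h_{\theta'})^2(X_i,X_j)=4a_{ij}^2\,r|(t-t')^\top V_{ij}|\int_0^1p_\rho\big(d_{ij}(\theta+z(\theta'-\theta))\big)\,dz .
\]
Given either jitter, $h_\theta-h_{\theta'}$ is nonzero with probability at most $Cru/\rho$. Thus $\E\gamma_{ij}^2$ differs from the last display by at most $C(ru/\rho)^2$, and $\E[\gamma_{ij}^2\mid\eps_j]\le Cru/\rho$. There are at most $bm$ contributing pairs, and $r/\rho\to0$. By (G4) and \eqref{eq:mom}, uniformly in $t,t'$ and $J$,
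\begin{align}
\Var\{B_b(t)-B_b(t')\}&=\omega(t-t')+o(1)\,u,\label{eq:var}\\
\Big\|2r\sum_{j\in J}\sum_{i<j}\gamma_{ij}\Big\|_4^2&\le C\frac{|J|}b\,(u+b^{-1/3}).\label{eq:four}
\end{align}
The bound \eqref{eq:four} remains true if some pairs are omitted.

Consider a fixed linear combination of values of $B_b$, and group its terms by blocks of $m$ consecutive values of $j$. The block sums $\Xi_k$ are $1$-dependent martingale differences, and $\sum_k\E\Xi_k^4\le Cm/b\to0$ by \eqref{eq:four}. Hence $\E\max_k\Xi_k^2\to0$ and $\Var(\sum_k\Xi_k^2)\to0$, while $\E\sum_k\Xi_k^2$ has the required limit by \eqref{eq:var}. The martingale central limit theorem \citep{mcleish} gives convergence of the finite-dimensional laws. By \eqref{eq:cmax}, the oscillation of $B_b$ on a ball of fixed radius $\eta$ has $L^q$ norm at most $C_q\sqrt\eta$. A union bound over $O(\eta^{-d})$ balls, with $q>2d$, gives asymptotic equicontinuity. This proves \eqref{eq:fclt}.

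\medskip\noindent\emph{Step 5: Proof of (i) and (ii).}
We return to unconditional probabilities. By (G1), (G2) and \eqref{eq:tilt} with $\kappa<1/6$, uniformly in $|\tilde\theta+x|\le R$,
\begin{multline}\label{eq:exp}
\Gamma_w(\tilde\theta+x)-\Gamma_w(\tilde\theta)=\zeta^\top x-\tfrac12x^\top Hx+G(\tilde\theta+x)-G(\tilde\theta)\\
+o_P(1)\{|x|^2+(r+\alpha)(r+|x|)\}.
\end{multline}
The left side is nonnegative at $\hat x=\hat\theta(w)-\tilde\theta$. Together with $\zeta=O_P(\alpha)$ and \eqref{eq:growth}, this gives
\begin{equation}\label{eq:rate}
\hat\theta(w)-\tilde\theta=O_P(r+\alpha),\qquad\hat\theta(\one)-\tilde\theta=O_P(r).
\end{equation}
Hence $\Delta=O_P(r+\alpha)$. Taking $b=n$ also gives \eqref{eq:clt}.

If $\mu\to\infty$, compare \eqref{eq:exp} at $\hat x$ and at $H^{-1}\zeta$, which is $o_P(R)$. We get $|\hat x-H^{-1}\zeta|^2=O_P(r\alpha)+o_P(\alpha^2)=o_P(\alpha^2)$. With \eqref{eq:rate} this proves (i).

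For (ii), let $\zeta^0=b^{-1}\sum e_i\psi(X_i^0)$. Since $\sum e_i=0$ and $\psi$ is Lipschitz in $u$, we have $\zeta-\zeta^0=O_P(\rho\alpha)$. The vector $\zeta^0$ is $\Gc$-measurable, and \eqref{eq:fclt} holds given $\Gc$. Therefore $(B_b,H^{-1}\zeta/r)\weak(B,\xi)$ with independent components. Put $x=rt$ in \eqref{eq:exp} and divide by $r^2$. The criteria for $\one$ and $w$ converge jointly, on compact sets, to
\[
B(t)-\tfrac12t^\top Ht\quad\text{and}\quad B(t)-\tfrac12t^\top Ht+\xi^\top Ht .
\]
Their maximizers are tight by \eqref{eq:rate}. The argmax theorem \citep[Theorem 3.2.2]{vdvw}, applied on $\R^{2d}$ to the sum of the two criteria, shows that the maximizers converge jointly to $(M(0),M(\xi))$. This proves (ii).

\medskip\noindent\emph{Step 6: Isolation of the maximizer.}
Weak convergence carries no information about distances that tend to zero in the variable $t$. The following inequality covers those distances.

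\begin{lemma}\label{le:iso}
Condition on $\Gc$ as in Step 4. Let $Z(t)=r^{-2}\{\Gamma_\one(\tilde\theta+rt)-\Gamma_\one(\tilde\theta)\}$, and let $\hat t$ be a measurable maximizer of $Z$ on $\{|t|\le K\}$. There is a constant $C$ such that, for each $\eta>0$, all sufficiently large $b$ and all $s\in[b^{-1/3},1]$,
\[
P\Big(Z(\hat t)-Z(t)\le\eta\sqrt{s|t-\hat t|}\ \text{ for some $t$ with }|t|\le K,\ |t-\hat t|\ge s\Big)\le C\eta .
\]
\end{lemma}

\begin{proof}
Split the ordered indices into $L$ consecutive groups $I_1,\dots,I_L$, each of size at most $2b/L$. The number $L=O(b^{1/3})$ is chosen below. Let $Z^{(k)}$ be $Z$ with the jitters in $I_k$ replaced by independent copies, and let $\E'$ denote expectation over these copies. Write $\|\cdot\|$ for the supremum norm on the ball. We bound the total gain from reoptimizing,
\[
\sum_kJ_k,\qquad J_k=\max_{|t|\le K}Z^{(k)}(t)-Z^{(k)}(\hat t)\ge0,
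\]
from above in mean, and from below on the event in the lemma.

\emph{Upper bound.} Put $\Psi=\sum_k(Z-\E'Z^{(k)})$. The Hoeffding decomposition in the jitters is $Z=\E Z+Z_1+B_b$. The first-order part $Z_1$ is the centered version of $r^{-2}\{S(\tilde\theta+rt)-S(\tilde\theta)\}$. As $A$ is $\Gc$-measurable, (G2) gives $\E\|Z_1\|=o(1)$. In $\Psi$, each first-order term appears once. Each pair term appears once or twice, according to the number of groups that the pair meets. Hence $\E\|\Psi\|\le C$ by \eqref{eq:cmax}, with $C$ independent of $L$. Since $Z^{(k)}$ has the law of $Z$,
\begin{equation}\label{eq:gain}
\E\sum_kJ_k=\sum_k\E\{Z(\hat t)-Z^{(k)}(\hat t)\}=\E\Psi(\hat t)\le C .
\end{equation}

\emph{Fluctuations within groups.} Fix $t,t'$ with $u=|t-t'|\ge b^{-1/3}$, and let $Q_k=2r\sum_{i<j,\ i,j\in I_k}\gamma_{ij}$. At most $Lm^2$ contributing pairs meet two groups, and each has variance at most $Cu/(b^2\rho)$. Their total is at most $CL\rho u=o(1)\,u$. Thus $\sum_k\E Q_k^2\ge cu$ for large $b$ by \eqref{eq:var}, while $\|Q_k\|_4^2\le Cu/L$ by \eqref{eq:four}. The inequalities of H\"older and Jensen give
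\[
\sum_k\E|Q_k|\ge\frac{L}{Cu}\sum_k(\E Q_k^2)^{3/2}\ge c\sqrt{Lu}.
\]

We next use the boundedness of Hoeffding projections on sums of low order; see \citet{kwapien} for general results. Let $\Phi=\Phi_0+\Phi_1+\Phi_2$ be a Hoeffding decomposition of order two in independent variables. Keep each variable with probability $p$, integrate out the others, and average over the choice. This operator $\mathcal T_p$ is an $L^1$ contraction, and $\mathcal T_p\Phi=\Phi_0+p\Phi_1+p^2\Phi_2$. Hence $\Phi_2=2(\mathcal T_1-2\mathcal T_{1/2}+\mathcal T_0)\Phi$ and $\E|\Phi_2|\le8\E|\Phi|$.

Apply this to $Z^{(k)}(t)-Z^{(k)}(t')$ as a function of the new jitters. Whatever the values of the original jitters, its second-order part is a copy of $Q_k$. So there is $c_1>0$ such that, for all those values and all $t,t'$ as above,
\begin{equation}\label{eq:fluct}
\sum_k\E'|Z^{(k)}(t)-Z^{(k)}(t')|\ge c_1\sqrt{L|t-t'|}.
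\end{equation}
In particular, $t$ and $t'$ may depend on the original jitters.

\emph{Lower bound.} We may assume $\eta\le c_1/2$. Take $L=\lfloor c_1^2/(4\eta^2s)\rfloor$, so that $c_1/\sqrt8\le\eta\sqrt{Ls}\le c_1/2$. On the event in the lemma, select a point $t$ with the stated properties and put $u=|t-\hat t|\ge s$. We have $J_k\ge\{Z^{(k)}(t)-Z^{(k)}(\hat t)\}^+$, and
\[
\sum_k\E'\{Z^{(k)}(t)-Z^{(k)}(\hat t)\}=L\{Z(t)-Z(\hat t)\}-\Psi(t)+\Psi(\hat t)\ge-L\eta\sqrt{su}-2\|\Psi\| .
\]
Using $x^+=(|x|+x)/2$ and \eqref{eq:fluct}, we find on this event that
\[
\sum_k\E'J_k+\|\Psi\|\ge\tfrac12\sqrt{Lu}\,\big(c_1-\eta\sqrt{Ls}\big)\ge\tfrac14c_1\sqrt{Ls}\ge c/\eta .
\]
The left side is always nonnegative, and its mean is bounded by \eqref{eq:gain}. Markov's inequality completes the proof.
\end{proof}

\noindent\emph{Step 7: Proof of (iii).}
The hypotheses imply $\mu\to0$. By \eqref{eq:rate}, the points $\hat t=(\hat\theta(\one)-\tilde\theta)/r$ and $t^*=(\hat\theta(w)-\tilde\theta)/r$ lie in a ball of fixed radius $K$ with probability as close to one as we wish. In that case $\hat t$ maximizes $Z$ on the ball. Put $u=|t^*-\hat t|=|\Delta|/r$, and suppose that $s_n\le u\le s_n'$. Then $ru\ge1/b$. Since $\Gamma_w(\hat\theta(w))\ge\Gamma_w(\hat\theta(\one))$, inequality \eqref{eq:tilt} with $\kappa/4$ in place of $\kappa$ gives
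\begin{align*}
Z(\hat t)-Z(t^*)&\le r^{-2}\{D(\hat\theta(w))-D(\hat\theta(\one))\}\\
&\le O_P(\mu)\,u+O_P(\mu b^{-1/6+\kappa/4})\sqrt u=o_P(1)\sqrt{s_nu}.
\end{align*}
Here we used $\sigma=\mu b^{-1/6}$, $\mu\sqrt{s_n'}=o(\sqrt{s_n})$ and $\sqrt{s_n}\ge b^{-1/6+\kappa/2}$. By Lemma \ref{le:iso}, the probability of this event tends to zero. Letting $K\to\infty$ proves (iii). \qed

\subsection{Proof of Lemma \ref{le:limit}}\label{sec:pflimit}

The process $B$ has stationary increments, so $M(x)-x$ has the law of $M(0)$. Also $B(k\,\cdot)$ has the law of $\sqrt kB$. Summing over dyadic shells shows that $\sup_t|B(t)|/(1+|t|)$ has a finite second moment. Comparing the criterion at $M(0)$ and at $0$ gives the same for $|M(0)|$.

For the last assertion, represent $B(t)=\mathbb W(\chi_t)$, where $\mathbb W$ is Gaussian white noise on $\R^d\times\R$ with intensity $\nu(dv)\,dz$, and
\[
\chi_t(v,z)=1\{z<t^\top v\}-1\{z<0\}.
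\]
Let $\bar v$ bound $|v|$ on the support of $\nu$. The quadratic form $Q(t)=\int(t^\top v)^2\nu(dv)$ is positive definite. Put $Z=B-Q$, with maximizer $t_0$. We first prove that almost surely there is a random $c_0>0$ with
\begin{equation}\label{eq:peak}
Z(t_0)-Z(t)\ge c_0|t-t_0|\quad\text{for all }t.
\end{equation}

\emph{Proof of \eqref{eq:peak}.} Work on a ball of fixed integer radius, with maximizer $\hat t$ and supremum norm $\|\cdot\|$. For small $s$, partition the $z$-axis into intervals of length $4\bar vs$, with $0$ as an endpoint. Let $\Pi$ average over these intervals, and put $B_s(t)=\mathbb W(\chi_t-\Pi\chi_t)$. This process is independent of $B-B_s$. Its variance is at most $Cs$, and its increments have variance at most $\omega(t-t')$. Dudley's entropy bound gives $\E\|B_s\|\le C\sqrt{s\log(1/s)}$. If $s\le|t-t'|\le2s$, then $\chi_t-\chi_{t'}$ is, up to sign, the indicator of a $z$-interval at most half as long as a cell. Hence $\Var\{B_s(t)-B_s(t')\}\ge\omega(t-t')/2\ge cs$.

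Let $B_s'$ be an independent copy of $B_s$. For small $\varphi>0$, the process
\[
Z'=Z-(1-\cos\varphi)B_s+(\sin\varphi)B_s'
\]
has the law of $Z$. Thus $J=\max Z'-Z'(\hat t)\ge0$ has mean $(1-\cos\varphi)\E B_s(\hat t)\le\varphi^2\E\|B_s\|$. Let $E_s$ be the event that $Z(\hat t)-Z(t)\le2s$ for some $t$ in the ball with $s\le|t-\hat t|\le2s$. On $E_s$, integrating $\{Z'(t)-Z'(\hat t)\}^+$ over $B_s'$ gives
\[
\E'J\ge c_2\varphi\sqrt s-2s-\varphi^2\|B_s\|
\]
for a constant $c_2>0$. With $\varphi=3\sqrt s/c_2$ we obtain $sP(E_s)\le2\varphi^2\E\|B_s\|$, and so $P(E_s)\le C\sqrt{s\log(1/s)}$. This is summable over dyadic $s$. By the Borel--Cantelli lemma, almost surely $Z(\hat t)-Z(t)\ge|t-\hat t|$ for all $t$ in the ball near $\hat t$. For a sufficiently large ball, $\hat t=t_0$ is an interior point. Uniqueness of $t_0$ and the quadratic decay of $Z$ now give \eqref{eq:peak}.

\emph{Completion of the proof.} Put $q(t)=\int\min\{(t^\top v)^2,1\}\,\nu(dv)$. Then $q\le Q$, with equality for $|t|\le1/\bar v$, and $q$ is bounded away from zero outside that ball. Moreover, $q(t)$ is the inner product of $\chi_t$ with the square integrable function $2z\,1\{|z|\le1\}$. By the Cameron--Martin theorem, $B-kq$ and $B$ have equivalent laws for each $k$. It therefore suffices to find $k$ such that, with positive probability, the functions
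\[
t\mapsto B(t)-kq(t)-\tfrac12t^\top Ht+x^\top Ht,\qquad|x|\le K,
\]
all have the same unique maximizer.

With probability tending to one as $k\to\infty$, all their maximizers lie in $\{|t|\le1/\bar v\}$, and the same holds with $Q$ in place of $q$. We may thus replace $q$ by $Q$. Substitute $k^{-2/3}t$ for $t$ and multiply by $k^{1/3}$. In law, the family becomes
\[
Z(t)-\frac1{2k}t^\top Ht+k^{-1/3}x^\top Ht,\qquad|x|\le K .
\]
By concavity, the last two terms exceed their value at $t_0$ by at most
\[
\big(k^{-1}|Ht_0|+k^{-1/3}K\|H\|_{\rm op}\big)\,|t-t_0| .
\]
By \eqref{eq:peak}, with probability tending to one as $k\to\infty$, the point $t_0$ is the unique maximizer for every $|x|\le K$. \qed

\end{document}
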